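# The Price of Dimension for Weak Comparison Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak comparison oracle must say which of two objects is closer to a hidden target only when the two distances differ by a factor of at least $\alpha$. Otherwise it may abstain. The known guarantees for searching with such an oracle depend on a doubling constant, and so grow exponentially with the dimension. We ask how much of this growth remains when the algorithm may synthesize the objects it shows, that is, query arbitrary points of a $d$-dimensional feature space.

We determine the worst-case number of queries per bit of entropy, up to factors polynomial in $d$, for every $\alpha>1$ and with no assumption on the target distribution. For the Euclidean norm it is $\big(1+(\alpha-\alpha^{-1})^2/16\big)^{d/2}$. For the maximum norm it is $\lfloor(\alpha+3)/4\rfloor^{d}$. The value $\alpha=5$ is a sharp threshold: below it, $O(d)$ queries per bit suffice in the maximum norm, and above it, every norm requires exponentially many.

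## 1 Introduction

In comparison-based search, a user has an object in mind, and a system identifies it by asking which of two objects resembles it more. People answer such questions easily when the difference is large and hesitate when it is small. Kazemi, Chen, Dasgupta and Karbasi (2018) modeled this by a *weak oracle*. It never gives a wrong answer, but it may reply "?" whenever the two distances are within a factor $\alpha$.

They showed that a target drawn from a demand distribution $\mu$ can be found with $c^{O(1+\log\alpha)}(1+H(\mu))$ expected queries, where $H(\mu)$ is the entropy and $c$ the doubling constant of $\mu$. The constant $c$ is exponential in $d$ for the uniform demand on a $d$-dimensional grid. For general demands it is unbounded even on a line.

One cause of this cost is a shortage of good questions. If the database objects are nearly equidistant, the oracle may abstain on every pair that does not contain the target. But the objects shown to the user need not be possible targets.

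**Example 1.** Bob is looking for a typeface in a catalogue. Typefaces are described by $d$ numerical features, and the system can render a sample for any feature vector. It can therefore show Bob two typefaces that are not in the catalogue, one of them perhaps greatly exaggerated, chosen only to make his answer informative.

Does this freedom remove the exponential dependence on the dimension? If not, what is the true base of the exponential? We call the worst-case number of queries per bit of entropy the *price* of a space. It turns out to depend strongly on the norm.

**Contributions.** All demands below are arbitrary finitely supported distributions.

- For every $d$-dimensional norm and $\alpha\ge5$, the price lies between $((\alpha-1)/4)^d$ and $((\alpha+3)/4)^d$, up to polynomial factors (Theorem 1).
- For the Euclidean norm and every $\alpha>1$, the price is $(1+(\alpha-\alpha^{-1})^2/16)^{d/2}$, up to polynomial factors (Theorem 2). It is polynomial in $d$ exactly when $\alpha=1+O(\sqrt{\log d/d})$.
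- For the maximum norm and every $\alpha>1$, the price is $\lfloor(\alpha+3)/4\rfloor^d$, up to polynomial factors (Theorem 3). For $\alpha<5$ it is $O(d/(5-\alpha))$.
- Every $\ell_p$ norm with $p<\infty$ has exponential price for every fixed $\alpha>1$ (Proposition 1). In Euclidean space, synthesized queries still save an exponential factor over database queries (Proposition 2).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the results and their proofs. Section 5 concludes.

## 2 Related Work

Search through exact comparisons was studied by Goyal et al. (2008), and for heterogeneous demands by Karbasi et al. (2011, 2012). The weak oracle and the version-space framework that we use are those of Kazemi et al. (2018). Their algorithms apply in general metric spaces. Our upper bounds need a norm and synthesized queries, but no doubling assumption. Our lower bounds apply to their algorithms too. We know of no earlier determination of the exponential rate for this oracle in any norm.

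The closest work on the role of the norm is by Lim and Auer (2011). Their queries are database points, and the answers are random with a known law. They find one of $n$ targets with $O((14d)^d\log n)$ queries and ask whether the exponential factor can be avoided. They report indications that it can for $\ell_p$ with $p<\infty$, but not for $\ell_\infty$. In our model the opposite holds for $1<\alpha<5$.

Other stochastic models appear in Canal et al. (2019) and Chumbalov et al. (2020), and Nadagouda et al. (2026) study query synthesis in such a model. Adversarial answers on near-ties have been studied for sorting and selection (Ajtai et al., 2016) and for neighbor search and clustering (Addanki et al., 2021). Cabello and Giannopoulos (2024) prove exponential bounds, with different bases, for a searcher that receives approximate distances and pays for its travel.

Several of our techniques have precedents. Starting from a smallest heavy ball, and asking whether a larger concentric ball holds most of the mass, is a step in the argument of Lim and Auer. Hierarchical instances are a standard source of lower bounds for comparison search. The alternative between a coordinate cut and a dense cube in Theorem 3 is in the spirit of Indyk (2001).

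## 3 Definitions and Preliminaries

Let $E=(\mathbb R^d,\|\cdot\|)$ with $d\ge2$, and let $\alpha>1$. We write $B_c(r)$ for the closed ball with center $c$ and radius $r$, and $B=B_0(1)$. The logarithm $\log$ has base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. Put
$$\gamma=\frac{\alpha-1}{4},\qquad \tau=\frac{\alpha-\alpha^{-1}}2,\qquad \kappa=\frac{\alpha+\alpha^{-1}}2,\qquad \Lambda=\sqrt{1+\tau^2/4}.$$
Then $\kappa^2=\tau^2+1$ and $1<\Lambda<\kappa<2\Lambda$.

**Weak Comparison Oracle.** A query is a pair $(x,y)$ of distinct points of $E$. The answer $x$ is *forced* at a target $t$ if $\alpha\|t-x\|\le\|t-y\|$, and symmetrically for $y$. The oracle returns any *legal* answer:

- The point strictly closer to $t$ is legal, and the point strictly farther is not.
- The answer "?" is legal exactly when neither point is forced.

Our results do not depend on the treatment of ties. In upper bounds we allow the oracle to name either point at a tie, and in lower bounds we allow it to name neither.

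**Lemma 1.** *Suppose that $x$ is forced at $a'$ and that $\|z-y\|\le\|z-x\|$. Then for every point $a$,*
$$\alpha\|a'-x\|\le\|a-x\|+\|a-z\|+\|a'-z\|.$$
*In particular, $\|a'-x\|\le\|a'-z\|/(2\gamma)$.*

*Proof.* We have $\alpha\|a'-x\|\le\|a'-y\|\le\|a'-z\|+\|z-x\|$ and $\|z-x\|\le\|z-a\|+\|a-x\|$. For the last claim take $a=a'$. ∎

**Price of a Space.** A *demand* $\mu$ is a finitely supported probability measure on $E$, and its support is the database. An algorithm knows $\mu$ and $\alpha$, may be randomized, and must always output the correct target. Let $Q(\mu)$ be the optimal expected number of queries for $t\sim\mu$ against the worst legal oracle. The *price* of $E$ is
$$P_\alpha(E)=\sup_\mu\frac{Q(\mu)}{1+H(\mu)}.$$
A query has three possible answers, so $P_\alpha(E)\ge1/\log3$. We count only queries, not computation.

**Standard Tools.** We use three known facts.

1. *Isodiametric inequality.* A measurable set of diameter $D$ in $E$ has volume at most $(D/2)^d\operatorname{vol}B$. This follows from the Brunn–Minkowski inequality.
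2. *Covering* (Rogers and Zong, 1997). For $0<\lambda\le1$, the ball $B$ can be covered by $(1+1/\lambda)^d(d\ln d+d\ln\ln d+5d)$ balls of radius $\lambda$.
3. *Concentration* (McDiarmid, 1989). If $W\subseteq\{0,1\}^d$ has uniform measure greater than $e^{-\eta^2d/2}$, then all but an $e^{-\eta^2d/2}$ fraction of the cube lies within Hamming distance $\eta d$ of $W$.

**Splits and Fences.** A query $(x,y)$ *separates $A$ from $A'$* if $x$ is forced on $A$ and every point of $A'$ is strictly closer to $y$. The answer $x$ then rules out $A'$, and either other answer rules out $A$. A demand $\nu$ is *$q$-splittable* if some query separates two sets, each of $\nu$-mass at least $q$. It is *spread* if no point has mass greater than $1/2$.

**Definition 1.** The space $E$ has *$(M,K)$-fences* if for every ball $B_c(\sigma)$ with $\sigma>0$ there are $M$ queries that separate it from sets $F_1,\dots,F_M$ covering $E\setminus B_c(K\sigma)$.

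In such a space, the pigeonhole principle gives
$$\nu(B_c(\sigma))\ge\beta\ \text{ and }\ \nu(B_c(K\sigma))\le\tfrac12\quad\Longrightarrow\quad \nu\text{ is }\min\{\beta,\tfrac1{2M}\}\text{-splittable}.\tag{1}$$

**Lemma 2.** *The space $\ell_\infty^d$ has $(2d,2\alpha)$-fences, and $\ell_2^d$ has $(2d,2\alpha\sqrt d)$-fences. Every $E$ has $(M,2d(\alpha+1))$-fences with $M=O(2^dd\log d)$.*

*Proof.* We may take $c=0$ and $\sigma=1$.

For the first two claims, use $x=-v$ and $y=(2\alpha+1)v$ with $v\in\{\pm e_1,\dots,\pm e_d\}$. For $t\in B$ we have $\|t-x\|\le2$ and $\|t-y\|\ge2\alpha$, so $x$ is forced. If $\|z\|_\infty>2\alpha$, choose $v$ with $\langle z,v\rangle=\|z\|_\infty$. In $\ell_2^d$, the point $z$ lies beyond the bisector $\langle\cdot,v\rangle=\alpha$. In $\ell_\infty^d$, we have $\|z-y\|\le\|z\|<\|z-x\|$.

For general $E$, let $K=2d(\alpha+1)$. Cover $B_0(K)$ by $O(2^dd\log d)$ balls of radius $K(1-\frac1{2d})=K-(\alpha+1)$, and keep those that meet its boundary. Their centers $y_i$ have norm at least $\alpha+1$, so the query $(0,y_i)$ forces the answer $0$ on $B$. If $\|z\|>K$, then $z'=Kz/\|z\|$ lies in one of these balls, and
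$$\|z-y_i\|\le\|z\|-K+\|z'-y_i\|<\|z\|.\qquad∎$$

## 4 Main Results

We first reduce both upper and lower bounds to statements about a single query. We then prove these statements for arbitrary norms, the Euclidean norm and the maximum norm.

### 4.1 Greedy Search and Hard Demands

All our upper bounds use the following variant of greedy version-space search.

> **Algorithm 1.** Set $\mathcal V\leftarrow\operatorname{supp}\mu$. While $|\mathcal V|>1$:
>
> 1. Let $\nu=\mu(\cdot\mid\mathcal V)$.
> 2. If $\nu$ is spread, ask a query that $q$-splits $\nu$ with $q$ as large as possible.
> 3. Otherwise, let $z$ have $\nu(z)>1/2$. Choose $\sigma>0$ with $B_z(K\sigma)\cap\mathcal V=\{z\}$, and ask the $M$ fence queries of $B_z(\sigma)$.
> 4. Delete from $\mathcal V$ every point at which some received answer is illegal.
>
> Output the remaining point.

**Lemma 3.** *Suppose that $E$ has $(M,K)$-fences and that every spread demand is $q$-splittable. Then Algorithm 1 finds each target $t$ within $M+(M+1/q)\log(1/\mu(t))$ queries. Hence $P_\alpha(E)\le M+1/q$.*

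*Proof.* The target is never deleted, so $\mu(\mathcal V)\ge\mu(t)$ throughout. A round that uses step 2 multiplies $\mu(\mathcal V)$ by at most $1-q\le2^{-q}$.

Consider a round that uses step 3. If $t=z$, all answers are forced, every other point is deleted, and the search ends. Otherwise $t$ lies in some $F_i$, the $i$-th answer rules out $z$, and $\mu(\mathcal V)$ is at least halved. ∎

**Lemma 4.** *Let $\nu$ be a demand with support $S$, where $|S|\ge2$, and let $\delta,\beta>0$. Suppose that for every query some answer is legal on all of $B_s(\delta)$, for every $s\in S$ outside an exceptional set of mass at most $\beta$. Then*
$$P_\alpha(E)\ge\frac{1/\beta-1}{2\log|S|},$$
*and this bound is witnessed by demands of arbitrarily large entropy.*

*Proof.* Every $s\in S$ is exceptional for a query made of two points of $B_s(\delta)$, so $\nu(s)\le\beta$.

Let $\mu_n$ be the law of $t=\sum_{i=1}^n\eta^{i-1}s_i$, where the digits $s_i\sim\nu$ are independent. Take $\eta>0$ so small that $t$ determines its digits and all tails $\eta s_{i+1}+\eta^2s_{i+2}+\cdots$ have norm at most $\delta$. Then $H(\mu_n)=nH(\nu)\le n\log|S|$.

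The oracle keeps a level $i$, initially 1. To treat a query, it subtracts the first $i-1$ terms of $t$ from all points and rescales by $\eta^{1-i}$. This preserves legality and puts the target in $B_{s_i}(\delta)$. The hypothesis assigns a default answer and an exceptional set to the rescaled query.

- If $s_i$ is not exceptional, the oracle returns the default answer. We call this a *miss at level $i$*.
- Otherwise, it moves to level $i+1$ and treats the same query again. Beyond level $n$ it gives any legal answer.

The algorithm cannot stop before level $n$, because the answers so far do not depend on $s_n$. Fix $i$, and condition on the algorithm's coins and on $s_1,\dots,s_{i-1}$. This determines the run until level $i$ is entered. It also determines the successive queries treated at level $i$, for as long as they are misses.

Let $j\ge1$ with $j\beta<1$. After $j-1$ misses, the surviving values of $s_i$ have mass greater than $\beta$. There are therefore at least two of them, and the algorithm must continue. The first $j$ exceptional sets have total mass at most $j\beta$. So level $i$ has at least $j$ misses with probability at least $1-j\beta$, and its expected number of misses is at least
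$$\sum_{j\ge1}(1-j\beta)_+\ge\frac1{2\beta}-\frac12 .$$
Each query is a miss at no more than one level. Thus $Q(\mu_n)\ge n(1/\beta-1)/2$, and we let $n\to\infty$. ∎

**Lemma 5.** *Let $b\ge1$. Suppose that for every query some answer is legal on $B$ outside the union of two balls of radius $1/b$. Then $P_\alpha(E)=\Omega\big(b^d/(d\log(bd))\big)$.*

*Proof.* Let $\varepsilon=1/(2bd)$, and let $S$ be a maximal $\varepsilon$-separated subset of the interior of $B$. Comparing volumes gives $|S|\le(1+4bd)^d$. Assign each point of the interior to a nearest point of $S$, and let $\nu(s)$ be the normalized volume of the cell of $s$. Choose $0<\delta\le\varepsilon$ so that every $B_s(\delta)$ lies in $B$.

If $B_s(\delta)$ meets one of the two balls, then the cell of $s$ lies in the concentric ball of radius $1/b+2\varepsilon=(1+1/d)/b$. So Lemma 4 applies with $\beta=2eb^{-d}$. When $b^d\le4e$, use $P_\alpha(E)\ge1/\log3$ instead. ∎

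### 4.2 Arbitrary Norms

**Theorem 1.** *For every $d$-dimensional normed space $E$ and every $\alpha>1$,*
$$\Omega\!\left(\frac{1}{d\log(\alpha d)}\Big(\frac{\alpha-1}4\Big)^d\right)\le P_\alpha(E)\le O\!\left(d\log(\alpha d)\,\max\Big\{2,\frac{\alpha+3}4\Big\}^d\right).$$

The upper bound rests on the next lemma. It finds two heavy balls at a prescribed relative distance, and loses only a polynomial factor against the volume ratio $b^{-d}$. The difficulty is that the demand may occupy many scales. We let a random ball grow until it first becomes heavy.

**Lemma 6.** *Let $b,K\ge1$ and $\beta=b^{-d}/(60d\log(4dK))$. Every spread demand $\nu$ satisfies one of the following, for some $\sigma>0$.*

1. *Some ball has $\nu(B_c(\sigma))\ge\beta$ and $\nu(B_c(K\sigma))\le1/2$.*
2. *Two balls of radius $\sigma$, each of mass at least $\beta$, have centers more than $2b\sigma$ apart.*

*Proof.* Suppose that both alternatives fail. No point has mass at least $\beta$, since a small ball around it would satisfy the first. So a smallest ball $B_c(\sigma_0)$ of mass at least $\beta$ has $\sigma_0>0$, and $\nu(B_c(K\sigma_0))>1/2$. For $j\ge-1$ define
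$$\sigma_j=(1+1/d)^j\sigma_0,\qquad Y_j=\{y:\nu(B_y(\sigma_j))\ge\beta\}.$$
Then $Y_{-1}=\emptyset$ and $\operatorname{diam}Y_j\le2b\sigma_j$. Let $J=\lceil d\log(4dK)\rceil$, so that $\sigma_J\ge4dK\sigma_0$.

Draw $z\sim\nu$ and, independently, $w$ uniformly from $B$. Put $y_j=z+\sigma_jw$. With probability at least $1/4$, both $\|z-c\|\le K\sigma_0$ and $\|w\|\le1-\frac1{2d}$. In that event,
$$\|y_J-c\|+\sigma_0\le(K+1)\sigma_0+\Big(1-\frac1{2d}\Big)\sigma_J\le\sigma_J,$$
so $y_J\in Y_J$. There is then a $j\in\{-1,\dots,J-1\}$ with $y_j\notin Y_j$ and $y_{j+1}\in Y_{j+1}$. Since $\|y_{j+1}-y_j\|\le\sigma_j/d$, we get
$$y_j\in Z_j:=\big(Y_{j+1}+B_0(\sigma_j/d)\big)\setminus Y_j .$$

For fixed $j$, the set $Z_j$ has diameter at most $2b\sigma_j(1+2/d)$. Its volume is therefore at most $e^2b^d\sigma_j^d\operatorname{vol}B$. The density of $y_j$ at $y$ is $\nu(B_y(\sigma_j))/(\sigma_j^d\operatorname{vol}B)$, and on $Z_j$ the numerator is less than $\beta$. Hence $\Pr[y_j\in Z_j]\le e^2b^d\beta$.

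Summing over the $J+1\le2d\log(4dK)$ values of $j$ gives $1/4\le e^2/30$, which is false. ∎

*Proof of Theorem 1.* (a) *Upper bound.* Apply Lemma 6 with $b=(\alpha+3)/4$ and $K=2d(\alpha+1)$. The first alternative is handled by (1).

In the second, rescale so that the balls are $B_c(1)$ and $B_{c'}(1)$, with $L=\|c-c'\|>(\alpha+3)/2$. Put $\ell=\max\{L,\alpha+1\}$, and note that $\ell<2L-2$. Query $x=c$ and $y=c+\ell(c'-c)/L$. For $t\in B_c(1)$ we have $\|t-y\|\ge\ell-1\ge\alpha$, so $x$ is forced. For $t\in B_{c'}(1)$,
$$\|t-y\|\le\ell-L+1<L-1\le\|t-x\|.$$
So every spread demand is $\min\{\beta,1/(2M)\}$-splittable, and Lemmas 2 and 3 give the bound.

(b) *Lower bound.* We may assume $\gamma\ge1$. Fix a query. If $x$ or $y$ is legal on all of $B$, use that answer. Otherwise some $z\in B$ has $\|z-y\|\le\|z-x\|$. By Lemma 1, the points of $B$ at which $x$ is forced lie in $B_x(1/\gamma)$. The same holds for $y$, so "?" is legal on $B$ outside two balls of radius $1/\gamma$. Apply Lemma 5. ∎

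### 4.3 The Euclidean Norm

**Theorem 2.** *For every $\alpha>1$, with $\Lambda=\sqrt{1+(\alpha-\alpha^{-1})^2/16}$,*
$$\Omega\!\left(\frac{\Lambda^d}{d\log(\alpha d)}\right)\le P_\alpha(\ell_2^d)\le O\big(d^2\log(\alpha d)\,\Lambda^d\big).$$

*Proof.* Suppose first that $x=0$ and $y=u$ is a unit vector. Completing the square shows that $x$ is forced exactly on the ball with center $-u/(\alpha^2-1)$ and radius $\alpha/(\alpha^2-1)$. The bisector lies $\kappa$ radii from this center. By similarity, every query has
$$\{x\text{ is forced}\}=B_c(r),\qquad\{y\text{ is strictly closer}\}=\{z:\langle z-c,u\rangle>\kappa r\},\tag2$$
where $u=(y-x)/\|y-x\|$. Conversely, every center $c$, radius $r>0$ and unit vector $u$ arise from some query.

(a) *Upper bound.* Apply Lemma 6 with $b=(1+1/d)\Lambda$ and $K=2\alpha\sqrt d$, so that $1/\beta=O(d\log(\alpha d)\Lambda^d)$. By Lemma 3, it suffices to show that every spread demand is $\beta/(4d)$-splittable. The first alternative is handled by (1).

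In the second, normalize so that the balls have radius 1 and centers $\pm Lv$, where $\|v\|=1$ and $L>b$. They may be too close for any query to separate them. We instead separate a thin slice of one from a thin slice of the other.

Write $a(z)=|\langle z,v\rangle|$, and let $z_\perp$ be the component of $z$ orthogonal to $v$. For $z$ in either ball, Cauchy–Schwarz gives $(L-a(z))+\frac\tau2\|z_\perp\|\le\Lambda$. Hence
$$\tau\|z_\perp\|\le2a(z)-2\Lambda/d.\tag3$$

Cut each ball into $4d$ slices of width $w=1/(2d)$ orthogonal to $v$. Choose slices $A$ and $A'$, one from each ball, of mass at least $\beta/(4d)$. Suppose that $a(z)$ ranges over $[a_0,a_0+w]$ on $A$ and over $[a_0',a_0'+w]$ on $A'$. By symmetry, we may assume that $a_0\le a_0'$ and that $A$ lies in the ball centered at $Lv$. Set
$$\rho=\max_{z\in A}\|z_\perp\|,\qquad c=(a_0+\rho/\tau)v,\qquad r=\kappa\rho/\tau+w.$$

For $z\in A$ we have $\|z-c\|\le w+\sqrt{\rho^2+\rho^2/\tau^2}=r$. By (3), $2a_0\ge\tau\rho+(4\Lambda-2)w$. So for $z'\in A'$,
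$$\langle z'-c,-v\rangle\ge2a_0+\rho/\tau\ge\kappa^2\rho/\tau+(4\Lambda-2)w>\kappa r,$$
because $4\Lambda-2>2\Lambda>\kappa$. By (2) with $u=-v$, some query separates $A$ from $A'$.

(b) *Lower bound.* We verify the hypothesis of Lemma 5 with $b=\Lambda$. Let $h=\tau/(2\Lambda)$, so that $h^2=\tau^2/(\tau^2+4)$ and $1-h^2=\Lambda^{-2}$. Fix a query, and write its bisector as $\langle z,u\rangle=s$, with $u$ as in (2).

If $s\ge h$, then $x$ is legal on $B$ outside the cap $\{z\in B:\langle z,u\rangle\ge h\}$. This cap lies in $B_{hu}(1/\Lambda)$. The case $s\le-h$ is symmetric.

If $|s|<h$, we use the answer "?". Let $B_c(r)$ be the ball on which $x$ is forced. Then $\kappa r=s-\langle c,u\rangle\le h+\|c\|$. Put $\lambda=\tau^2/(\tau^2+2)$. Since $\frac1{1-\lambda}+\frac{\tau^2}2=\kappa^2$, Cauchy–Schwarz gives
$$r^2\le\frac{(\|c\|+h)^2}{\kappa^2}\le(1-\lambda)\|c\|^2+\frac{2h^2}{\tau^2}.$$
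For $z\in B\cap B_c(r)$, it follows that
$$\begin{aligned}\|z-\lambda c\|^2&=(1-\lambda)\|z\|^2+\lambda\|z-c\|^2-\lambda(1-\lambda)\|c\|^2\\&\le1-\lambda+\frac{2\lambda h^2}{\tau^2}=\frac{2(1+h^2)}{\tau^2+2}=\Lambda^{-2}.\end{aligned}$$
So the points of $B$ at which $x$ is forced lie in one ball of radius $1/\Lambda$. The same holds for $y$, and "?" is legal on the rest of $B$. ∎

The base $\Lambda$ increases with $\alpha$, and $\log\Lambda=\Theta((\alpha-1)^2)$ for $\alpha\le2$. This gives the precision that a user needs for efficient Euclidean search.

**Corollary 1.** *For $\alpha=\alpha(d)$, the price $P_\alpha(\ell_2^d)$ is polynomially bounded in $d$ if and only if $\alpha=1+O(\sqrt{\log d/d})$.*

### 4.4 The Maximum Norm

**Theorem 3.** *For every $\alpha>1$, with $k=\lfloor(\alpha+3)/4\rfloor$,*
$$\Omega\!\left(\frac{k^d}{d\log(2k)}\right)\le P_\alpha(\ell_\infty^d)\le O\!\left(\frac{\log(2\alpha)}{4k+1-\alpha}\,d\,k^d\right).$$
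*In particular, $P_\alpha(\ell_\infty^d)=O(d/(5-\alpha))$ for $\alpha<5$.*

*Proof.* Note that $k-1\le\gamma<k$ and $4k+1-\alpha=4(k-\gamma)$.

(a) *Upper bound.* Let $\nu$ be spread, and put
$$K=2\alpha,\qquad\varepsilon=\frac{k-\gamma}{3k}\le\frac1{3k},\qquad J=\Big\lfloor\frac{\ln K}\varepsilon\Big\rfloor+1.$$
By Lemma 3, it suffices to show that $\nu$ is $k^{1-d}/(8dJ)$-splittable.

Let $m(L)$ be the largest mass of an axis-parallel cube of side $L$. If some point has mass at least $1/4$, then (1) applies to a small ball around it. Otherwise let $L_0>0$ be minimal with $m(L_0)\ge1/4$. If $m(KL_0)\le1/2$, then (1) applies again.

In the remaining case, $m$ falls from above $1/2$ to below $1/4$ along the sides $(1-\varepsilon)^jKL_0$ for $0\le j\le J$. So for some $L$,
$$m(L)-m((1-\varepsilon)L)\ge\frac1{4J}.\tag4$$

Translate so that $C=[0,L]^d$ has mass $m(L)$. Each coordinate $i$ has a low slab $\{z\in C:z_i\le\varepsilon L\}$ and a high slab $\{z\in C:z_i\ge(1-\varepsilon)L\}$. Suppose that every coordinate had a slab of mass less than $1/(4dJ)$. Removing these $d$ slabs would leave a set of mass greater than $m(L)-1/(4J)$ inside a cube of side $(1-\varepsilon)L$, contradicting (4). So for some coordinate, say the first, both slabs have mass at least $1/(4dJ)$.

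Cover the low slab by $k^{d-1}$ cubes of side $s=L/k$, each with its upper face in the hyperplane $z_1=\varepsilon L$. One of them, $A=B_c(s/2)$, has mass at least $k^{1-d}/(4dJ)$. Let $y$ be the mirror image of $c$ in the hyperplane $z_1=(1-\varepsilon)L$. Since $(1-2\varepsilon)k>\gamma$, every $t\in A$ satisfies
$$\|t-y\|\ge2(1-2\varepsilon)L+\frac s2>2\gamma s+\frac s2=\frac{\alpha s}2\ge\alpha\|t-c\|.$$
Every $t$ in the high slab satisfies $\|t-y\|\le\|t-c\|$.

To remove ties, replace $c$ by $x_\pm=c\pm\delta(1,\dots,1)$. For small $\delta>0$, the answer $x_\pm$ to the query $(x_\pm,y)$ is still forced on $A$. Also, $\max_\pm\|t-x_\pm\|=\|t-c\|+\delta$ for every $t$. So one of these two queries separates $A$ from a set carrying at least half the mass of the high slab.

(b) *Lower bound.* We may assume $g=k-1\ge1$, so that $\alpha\ge4g+1$. We use a grid, slightly perturbed so that the argument also covers the endpoint $\alpha=4g+1$.

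Enumerate $\{-\frac g2,-\frac g2+1,\dots,\frac g2\}^d$ as $v_1,\dots,v_N$, where $N=k^d$. Put
$$\varepsilon_i=(4\alpha)^{-i},\qquad s_i=(1-4\varepsilon_i/g)v_i,\qquad U_i=B_{s_i}(\varepsilon_N),\qquad U=\bigcup_iU_i.$$
Every point of $U_i$ has norm at most $g/2-\varepsilon_i$ and lies within $3\varepsilon_i$ of $v_i$.

Fix a query. If $x$ or $y$ is legal on all of $U$, use that answer. Otherwise some $z\in U$ has $\|z-y\|\le\|z-x\|$. Suppose that $x$ is forced at points $a\in U_i$, $a'\in U_j$ and $a''\in U_l$, with $i<j<l$. Lemma 1 gives $\|a-x\|\le g/(2\gamma)\le1/2$, and then
$$\alpha\|a'-x\|\le\tfrac12+(g-\varepsilon_i)+g\le\tfrac\alpha2-\varepsilon_i .$$
The same bound holds for $a''$. Therefore
$$1-6\varepsilon_j\le\|a'-a''\|\le1-2\varepsilon_i/\alpha,$$
which contradicts $\varepsilon_i\ge4\alpha\varepsilon_j$.

So at most two of the $U_i$ contain a point at which $x$ is forced, and likewise for $y$. The answer "?" is legal on all the others. Apply Lemma 4 to the uniform demand on $\{s_1,\dots,s_N\}$ with $\beta=4/N$. For $N\le8$, use $P_\alpha\ge1/\log3$ instead. ∎

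Theorems 1 and 3 together give the threshold.

**Corollary 2.** *For fixed $\alpha<5$, some norm on $\mathbb R^d$ has price $O_\alpha(d)$. For fixed $\alpha>5$, every norm on $\mathbb R^d$ has price exponential in $d$.*

Theorem 3 also shows that neither additive constant in the bases $(\alpha-1)/4$ and $(\alpha+3)/4$ of Theorem 1 can be improved. The maximum norm attains the upper base at $\alpha=5,9,13,\dots$, and it approaches the lower base as $\alpha$ increases to these values.

### 4.5 Other $\ell_p$ Norms and Database Queries

Among the $\ell_p$ norms, only $p=\infty$ avoids an exponential price.

**Proposition 1.** *For fixed $1\le p<\infty$ and $\alpha>1$, the price $P_\alpha(\ell_p^d)$ grows exponentially in $d$.*

*Proof.* Let $\eta=\min\{\gamma,1\}^p/8$ and $\beta_0=e^{-\eta^2d/2}$. We apply Lemma 4 to the uniform demand on $\{0,1\}^d$, with $\beta=4\beta_0$. Since $(\eta d)^{1/p}/\gamma\le(d/8)^{1/p}$, we can choose $\delta>0$ with
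$$\delta+\frac{(\eta d)^{1/p}+2\delta}{2\gamma}\le\frac12\Big(\frac d4\Big)^{1/p}.$$

Fix a query. Let $W_x$ be the set of vertices $s$ such that $x$ is illegal somewhere in $B_s(\delta)$, and define $W_y$ likewise. If either set has mass at most $\beta_0$, use the corresponding answer.

Otherwise, all but a $\beta_0$ fraction of the vertices lie within Hamming distance $\eta d$ of $W_x$. Let $s$ be such a vertex, and suppose that $x$ is forced somewhere in $B_s(\delta)$. Lemma 1 and the choice of $\delta$ give $\|s-x\|\le\frac12(d/4)^{1/p}$. Any two such vertices are thus within Hamming distance $d/4$. By Hoeffding's inequality, their total mass is at most $e^{-d/8}\le\beta_0$. The same holds for $y$, so the answer "?" has an exceptional set of mass at most $4\beta_0$. ∎

Finally, the rate in Theorem 2 cannot be reached without synthesis, because $\kappa>\Lambda$.

**Proposition 2.** *There is a uniform demand on $N=\lceil\kappa^{d-1}\rceil$ points of $\ell_2^d$ for which every algorithm that queries only database points needs $\Omega(N)$ expected queries.*

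*Proof.* Let $s=\tau/\kappa$, so that $1-s^2=\kappa^{-2}$. A cap $\{z:\langle z,v\rangle\ge s\}$ of the unit sphere lies in a half-ball of radius $1/\kappa$ with the same base. By monotonicity of surface area for convex bodies, its normalized area is at most $\frac12\kappa^{1-d}$.

We can therefore greedily choose $N$ unit vectors whose pairwise inner products lie in $(-s,s)$. Any two of their distances have ratio less than $\sqrt{(1+s)/(1-s)}=\alpha$. The oracle may thus answer "?" unless the target is one of the two queried points, and each such answer eliminates at most two candidates. ∎

Table 1 collects the bounds. An entry $b$ stands for $b^d$ queries per bit, up to factors polynomial in $d$.

**Table 1.** Base of the exponential.

| Setting | Base | $\alpha=2$ | $\alpha=3$ | $\alpha=5$ | $\alpha=9$ |
|---|---|---|---|---|---|
| Maximum norm | $\lfloor(\alpha+3)/4\rfloor$ | 1 | 1 | 2 | 3 |
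| Euclidean norm | $\sqrt{1+(\alpha-\alpha^{-1})^2/16}$ | 1.068 | 1.202 | 1.562 | 2.437 |
| Euclidean, database queries only | at least $(\alpha+\alpha^{-1})/2$ | ≥ 1.25 | ≥ 1.66 | ≥ 2.6 | ≥ 4.55 |
| Any norm, $\alpha\ge5$ | $(\alpha-1)/4$ to $(\alpha+3)/4$ | | | 1 to 2 | 2 to 3 |

## 5 Conclusion

We determined the exponential rate of weak-oracle search with synthesized queries for the Euclidean and maximum norms, for every $\alpha>1$ and arbitrary demands. In Euclidean space, synthesis lowers the base of the exponential but does not remove it. In the maximum norm, it removes the exponential exactly when $\alpha<5$, and no norm does so for $\alpha>5$.

Our upper and lower bounds differ by polynomial factors in $d$. Closing that gap, and finding the exact base for $\ell_p$ with $p\notin\{2,\infty\}$, remain open.
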